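# Utility-Optimal Random Access: Tight Bounds on Signalling Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how many bits wireless nodes must exchange to maximize α-fair utility in slotted random access to within relative error ε. The networks are unit-disk networks in the plane with a publicly known topology. Each peak rate lies in a fixed interval and is known only to its transmitter. For every α > 1, we show that Θ(1/ε) bits at the busiest node are necessary in the worst case and always sufficient, whatever the size or density of the network. The lower bound covers interactive and randomized protocols, and it also holds for 0 < α < 1. For α > 1 and dense, evenly spread deployments, the optimal overhead of deterministic protocols is Θ(ε^{−2/3}), even on average over the nodes. On these deployments, shared randomness reduces it to O(log²(1/ε)). The same polylogarithmic overhead is achievable deterministically in fully interfered networks. Thus, the low signalling cost of the fully interfered case cannot be extended to general topologies.

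**Index Terms**—Network utility maximization, random access, signalling overhead, communication complexity, α-fair utility functions.

## I. INTRODUCTION

In a random access network, the best transmission probability of a node depends on the harm that it causes to other links. This harm depends on data rates that the node does not know. Protocols based on network utility maximization (NUM) therefore exchange control messages [1], [2].

Mohsenian-Rad, Huang, Chiang, and Wong [1] reduced this signalling by about an order of magnitude in simulations. In their algorithm for fully interfered networks, a node announces one number per update, however many links it has. In their algorithm for general topologies, a node prepares one number for every node that interferes with its links. This leaves two questions: (1) can general topologies be handled as cheaply as fully interfered ones, and (2) if not, must the overhead grow with the density of the network?

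We answer both questions in the negative for unit-disk networks with known topology and α > 1. First, we give an algorithm in which each node sends O(1/ε) bits in total, over O(log(1/ε)) rounds. Second, we construct a network with two access points in which every protocol makes one access point send Ω(1/ε) bits. The construction works for every α ≠ 1. At α = 1 the optimum depends only on the topology [3], so no bits are needed. Third, we find the optimal deterministic overhead for dense deployments of the kind simulated in [1]. The results for α > 1 are as follows.

| Bits sent by the busiest node | Deterministic | Randomized |
|---|---|---|
| Fully interfered networks | O(log²(1/ε)) | O(log²(1/ε)) |
| Dense deployments | Θ(ε^{−2/3}) | O(log²(1/ε)) |
| Worst-case unit-disk networks | Θ(1/ε) | Θ(1/ε) |

One related line of work studies the communication complexity of optimization. Tsitsiklis and Luo [4] treat general convex functions, with bounds that grow with the dimension. Magnússon *et al.* [5] find that dual methods for allocation by a single supplier need a number of bits proportional to log(1/ε). We know of no earlier lower bound on the bits needed for the problem in [1], nor of an upper bound for general unit-disk topologies that is independent of density. The protocol in [6] replaces messages with observations of the channel, which is a resource outside our model.

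A second line concerns geometric summaries. Huang and Yi [7] relate the cost of distributed range counting to discrepancy, and show that randomization helps. Our exponent 2/3 is the classical exponent 4/3 for approximating disks and halfplanes [8], taken at accuracy √ε. Those bounds concern the largest error over all ranges for unknown point sets, and they do not directly give ours. Here the positions are public, near-optimality controls only a mean-square error, and the quantities being counted depend on the optimum itself.

Section II gives the model and Section III the algorithm. Section IV states the bounds, and Section V concludes. All proofs are in the Appendix.

## II. SYSTEM MODEL

We use the model of [1], with the ratio of interference range to communication range used in its simulations. There are $N$ nodes, and node $n$ is located at $x_n\in\mathbb R^2$. Link $i$ goes from node $t(i)$ to a node located at $y_i$, where $|x_{t(i)}-y_i|\le 1/2$. Its interferers are
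$$\mathcal N_i=\{n\ne t(i): |x_n-y_i|\le 1\}.$$
We call this a *unit-disk network*. It is *fully interfered* if each $\mathcal N_i$ contains all nodes except $t(i)$.

Let $\mathcal L_n$ be the possibly empty set of outgoing links of node $n$. Link $i$ has persistent probability $p_i$, peak rate $\gamma_i$, and average rate
$$r_i=\gamma_ip_iS_i,\qquad S_i=\prod_{n\in\mathcal N_i}q_n,\qquad q_n=1-P_n,\qquad P_n=\sum_{i\in\mathcal L_n}p_i.$$
The feasible set $\mathcal P$, assumed nonempty, is defined by the *floors* $p_i\ge P^{\min}_{t(i)}>0$ and the *caps* $P_n\le P_n^{\max}\le P^{\max}<1$. For $\alpha>0$ with $\alpha\neq1$, the problem is
$$\max_{\mathbf p\in\mathcal P}\ U(\mathbf p)=\frac1{1-\alpha}\sum_i r_i^{1-\alpha}.\tag{NUM}$$
Stars denote optimal values. A feasible $\mathbf p$ is *ε-optimal* if $U(\mathbf p)\ge U^*-\varepsilon|U^*|$.

The positions, links, floors, and caps are public. The peak rates lie in $[\gamma^{\min},\gamma^{\max}]$, where $0<\gamma^{\min}<\gamma^{\max}$, and only $t(i)$ knows $\gamma_i$.

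A *protocol* is a blackboard protocol [9]. Every bit sent is heard by all nodes, and the transcript so far determines who speaks next and when to stop. In particular, timing carries no information. At the end, each node sets its own probabilities from its peak rates and the transcript. The protocol is *ε-optimal* if its output is ε-optimal for every vector of peak rates. A *randomized* protocol may use shared coins and must succeed with probability at least 2/3 on every input.

The *peak overhead* is the largest number of bits sent by one node. The *mean overhead* is the total number of bits divided by $N$. Both are taken in the worst case over executions.

*Definition 1:* Fix $\ell\ge3$. A unit-disk network in $[0,\ell]^2$ is an *ε-dense deployment* if:

1. the field can be divided into equal square *tiles* of side $\rho\le\sqrt\varepsilon$, each holding between half and twice the average number of nodes;
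2. every ordered pair of distinct nodes within distance 1/2 is a link;
3. $P_n^{\max}=P^{\max}$ and $P_n^{\min}\le c_0N^{-2}$ for all $n$, where $c_0\le 1$ is a small constant fixed in Appendix E.

By the Chernoff bound, uniformly random positions satisfy the first condition with high probability once $N$ exceeds a constant times $\varepsilon^{-1}\log(1/\varepsilon)$.

All constants, including those hidden in $O$, $\Omega$, $\Theta$, $\lesssim$, and $\asymp$, depend only on $\alpha,\gamma^{\min},\gamma^{\max},P^{\max}$, and, for dense deployments, $\ell$. We always assume that ε is below a sufficiently small constant.

## III. ALGORITHM

In this section $\alpha>1$ and $b=\alpha-1$. Problem (NUM) then amounts to minimizing $J=\sum_iw_i$, where $w_i=r_i^{-b}$. Define
$$M_{s,n}=\sum_{j\in\mathcal L_s:\,n\in\mathcal N_j}w_j,\quad V_n=\sum_sM_{s,n},\quad T_n=\sum_{i\in\mathcal L_n}w_i,\quad W_n=V_n+T_n.$$
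Up to the factor $q_n^{-b}$, the quantity $M_{s,n}$ is the message $m_{s,n}$ of [1]. For $i\in\mathcal L_n$,
$$\partial J/\partial p_i=b\,(V_n/q_n-w_i/p_i).\tag{1}$$

### A. A Public Reference Point

Let bars denote values at the optimum for the case in which all peak rates equal $\gamma^{\min}$. These values are public. For a constant $R\geq 1$, define
$$\mathcal F=\{i:\bar p_i\bar W_{t(i)}\le R\bar w_i\},\qquad \pi_n=\sum_{i\in\mathcal F\cap\mathcal L_n}\bar p_i,\qquad \|\mathbf h\|^2=\sum_{i\in\mathcal F}\frac{\bar w_ih_i^2}{\bar p_i^2},$$
$$\mathcal B=\{\mathbf p\in\mathcal P:\ p_i=\bar p_i\text{ for }i\notin\mathcal F,\quad R^{-1}\le p_i/\bar p_i\le R\text{ for }i\in\mathcal F\}.$$
The set $\mathcal B$ is a product of convex sets $\mathcal B_n$, one for each node. On this set the problem is well conditioned, however uneven the network is.

*Lemma 1:* There are positive constants $R$ and $\mu\le\Lambda$ such that, for all peak rates:

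(a) $\mathbf p^*\in\mathcal B$, and $w_i\asymp\bar w_i$ throughout $\mathcal B$.

(b) The sum of $\pi_n$ over the nodes in any disk of radius 3/2 is $O(1)$.

(c) $\mu\|\mathbf h\|^2\le \mathbf h^T\nabla^2J(\mathbf p)\mathbf h\le\Lambda\|\mathbf h\|^2$ for all $\mathbf p\in\mathcal B$ and all $\mathbf h$ supported on $\mathcal F$.

The proof is in Appendix A.

### B. Compressing the Messages

Let $\omega_{s,n}=\bar M_{s,n}+\bar W_n/N$. For each transmitting node $s$, define the public matrix
$$(G_s)_{n,j}=\mathbf 1[n\in\mathcal N_j]\sqrt{\pi_n\bar w_j/\omega_{s,n}}.$$
Its columns are the links $j\in\mathcal L_s$. Its rows are the nodes $n$ with $\pi_n>0$ and $\bar M_{s,n}>0$. Given estimates $\hat w_j$, let $(\xi_s)_j=\hat w_j/\sqrt{\bar w_j\bar T_s}$. Then
$$\sum_{j\in\mathcal L_s:\,n\in\mathcal N_j}\hat w_j=\sqrt{\omega_{s,n}\bar T_s/\pi_n}\ (G_s\xi_s)_n.\tag{2}$$
One description of $G_s\xi_s$ therefore serves all neighbors of $s$. We obtain it by standard transform coding.

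*Lemma 2:* Fix $a>0$. Let $0<\delta\le1$ and $K=\lceil\delta^{-1/a}\rceil$. Suppose that a public matrix $G$ has singular values $\sigma_k\lesssim k^{-a}$ for $k\le K+1$, and that $\|\xi\|_2\lesssim1$. Then $O(K)$ bits describe $G\xi$ with Euclidean error $O(\delta)$. If $G$ has rank one, $O(\log(2/\delta))$ bits suffice.

The proof is in Appendix B. All rows of $G_s$ correspond to nodes within distance 3/2 of $s$. By Lemma 1(b),
$$\|G_s\|_F^2=\sum_n\pi_n\bar M_{s,n}/\omega_{s,n}\lesssim1.\tag{3}$$
Hence Lemma 2 always applies to $G_s$ with $a=1/2$.

### C. A Distributed Algorithm

**Algorithm 1.** Start from $\bar{\mathbf p}$, and let $\theta=\mu/(4\Lambda)$. Round $k=0,1,\dots$ uses accuracy $\delta=\delta_k=(1-\theta/2)^{k/2}$. In each round, every transmitting node $n$ does the following.

1. If $\pi_n>0$, announce $(P_n-\bar P_n)/\pi_n$, rounded toward zero to a multiple of $\delta$.
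2. From these announcements, compute estimates $\hat S_j$ and $\hat w_j=(\gamma_jp_j\hat S_j)^{-b}$ for $j\in\mathcal L_n$. Here a node $s$ with $\pi_s=0$ has $P_s=\bar P_s$.
3. Announce $G_n\xi_n$ using Lemma 2.
4. If $\pi_n>0$, decode (2) for each neighbor $s$, and add the results to obtain $\hat V_n$. Set $g_i=b(\hat V_n/q_n-\hat w_i/p_i)$, and move to the point $\mathbf p_n'\in\mathcal B_n$ that minimizes
$$\sum_{i\in\mathcal F\cap\mathcal L_n}\left[g_i(p_i'-p_i)+\Lambda\bar w_i(p_i'-p_i)^2/\bar p_i^2\right].$$

Stop once $\delta_k^2\le c\varepsilon$, for a small constant $c$.

Messages are needed only between the pairs of nodes that communicate in Algorithm 2 of [1]. Each node can wait for the messages that its next step requires. With reliable in-order delivery, finite delays therefore do not affect the output.

## IV. OPTIMAL SIGNALLING OVERHEAD

### A. General Unit-Disk Networks

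*Theorem 1:* Let $\alpha>1$. On every unit-disk network, Algorithm 1 is ε-optimal, uses $O(\log(1/\varepsilon))$ rounds, and has peak overhead $O(1/\varepsilon)$. If the network is fully interfered, its peak overhead with the rank-one code is $O(\log^2(1/\varepsilon))$.

Appendix C proves this by showing that the compression errors of many neighbors do not accumulate. The next theorem shows that the order $1/\varepsilon$ cannot be improved.

*Theorem 2:* Let $\alpha>0$ with $\alpha\ne1$. For every small ε, there is a unit-disk network with $O(\varepsilon^{-1-1/\alpha})$ nodes, a common floor, and a common cap, on which every ε-optimal protocol has peak overhead $\Omega(1/\varepsilon)$. This includes randomized protocols.

The network is constructed in Appendix D. An access point serves $m\asymp1/\varepsilon$ groups of receivers, and each group has its own hidden terminal. In any ε-optimal solution, the probabilities of the hidden terminals reveal the peak rates of most groups.

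### B. Dense Deployments

Theorem 2 uses a special geometry and burdens a single node. For deterministic protocols, polynomial overhead is also unavoidable in typical geometries and on average over the nodes.

*Theorem 3:* Let $\alpha>1$. Every ε-dense deployment has a deterministic ε-optimal protocol with peak overhead $O(\varepsilon^{-2/3})$, and a randomized one with peak overhead $O(\log^2(1/\varepsilon))$.

*Theorem 4:* Let $\alpha>1$. On every ε-dense deployment, every deterministic ε-optimal protocol has mean overhead $\Omega(\varepsilon^{-2/3})$.

The proofs are in Appendices E and F. For Theorem 4, the key observation is that $W_n$ is the total weight $w_i$ of the links received in the unit disk around $x_n$. A near-optimal solution determines these disk sums to relative mean-square error $O(\varepsilon)$. A short transcript leaves two inputs whose disk sums differ by more than that.

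## V. CONCLUSIONS AND FUTURE WORK

For α > 1 and known unit-disk topologies, the signalling in [1] can be made independent of network size and density. Its best worst-case dependence on accuracy is $1/\varepsilon$. For deterministic protocols on dense deployments, it is $\varepsilon^{-2/3}$. Our constants are not optimized and may be large.

Two questions remain. For α < 1 we have proved only the lower bound of Theorem 2, and non-convexity may raise the true overhead. We have also not counted the one-time cost of learning the topology and computing the reference point, which would matter in mobile networks.

## APPENDIX

### A. Proof of Lemma 1

Let $H_n=\sum_{i\in\mathcal L_n}h_i$. Differentiating $w_i=e^{-b\log r_i}$ twice gives
$$\mathbf h^T\nabla^2J\,\mathbf h=\sum_iw_i\left[b^2\Big(\frac{h_i}{p_i}-\sum_{n\in\mathcal N_i}\frac{H_n}{q_n}\Big)^2+b\frac{h_i^2}{p_i^2}+b\sum_{n\in\mathcal N_i}\frac{H_n^2}{q_n^2}\right].\tag{4}$$
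Thus $J$ is strictly convex. We first study its minimizer for arbitrary peak rates, omitting stars.

Fix a transmitting node $n$. Let $z_i=p_i$ for $i\in\mathcal L_n$, and let $z_0=q_n$. These numbers sum to one, and each constraint of node $n$ is a lower bound on one of them. With the other nodes fixed, $J$ is a constant plus $\sum_aA_az_a^{-b}$, where $A_i=(\gamma_iS_i)^{-b}$ and $A_0=V_nq_n^b$. The Karush–Kuhn–Tucker conditions give $\lambda_n>0$ such that
$$A_az_a^{-\alpha}\le\lambda_n,\quad\text{with equality if $z_a$ exceeds its lower bound.}\tag{5}$$
Multiplying by $z_a$ and summing gives $W_n\le\lambda_n$. Therefore
$$p_i\le w_i/W_{t(i)}\quad\text{whenever $p_i$ exceeds its floor.}\tag{6}$$

Divide the plane into square blocks of diameter 1/2. A node owns or interferes with every link sent from its block, so $W_n$ is at least the total weight of those links. The sum of $w_i/W_{t(i)}$ over those links is thus at most one. Hence, for every disk $\mathcal D$ of radius 3/2,
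$$\sum_{i:\,x_{t(i)}\in\mathcal D}w_i/W_{t(i)}\lesssim1.\tag{7}$$
By (6) and (7), the probabilities of the nodes in $\mathcal N_i$ exceed their floors by $O(1)$ in total. Since $q_n\ge1-P^{\max}$, the product $S_i$ is within a constant factor of its value when all links are at their floors. That value does not depend on the peak rates. Thus $S_i\asymp\bar S_i$ and $A_i\asymp\bar A_i$ for every link.

Let $D=\max_i|\log(p_i/\bar p_i)|$. Then $|\log(w_i/\bar w_i)|\le bD+O(1)$. Consequently, every coefficient $A_a$, including $A_0$, is within a factor $O(e^{bD})$ of $\bar A_a$.

Suppose that $D>0$ is attained at $i\in\mathcal L_n$. By symmetry, assume $p_i>\bar p_i$. Some index $a$ at node $n$ then has $z_a<\bar z_a$. Both $p_i$ and $\bar z_a$ exceed their lower bounds, so (5) gives $\bar A_a>0$ and
$$A_ip_i^{-\alpha}=\lambda_n\ge A_a\bar z_a^{-\alpha}=\frac{A_a}{\bar A_a}\bar\lambda_n\ge\frac{A_a}{\bar A_a}\bar A_i\bar p_i^{-\alpha}.$$
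It follows that $e^{\alpha D}\lesssim e^{bD}$. As $\alpha-b=1$, we get $D\lesssim1$.

We have shown that $p_i^*\asymp\bar p_i$ and $w_i^*\asymp\bar w_i$. For $R$ large enough, (6) now implies that a link outside $\mathcal F$ is at its floor in the optimum for all peak rates. Thus $\mathbf p^*\in\mathcal B$. Part (b) follows from (7) at the reference point.

For any $\mathbf p\in\mathcal B$ we have $|P_n-\bar P_n|\le R\pi_n$. By (b), $S_i\asymp\bar S_i$ and hence $w_i\asymp\bar w_i$. This proves (a).

The middle term of (4) sums to a quantity comparable to $\|\mathbf h\|^2$, which gives the lower bound in (c). For the upper bound, Cauchy–Schwarz and (b) give
$$\sum_i\bar w_i\Big(\sum_{n\in\mathcal N_i}|H_n|\Big)^2\lesssim\sum_i\bar w_i\sum_{j\in\mathcal F:\,t(j)\in\mathcal N_i}\frac{h_j^2}{\bar p_j}=\sum_{j\in\mathcal F}\frac{\bar V_{t(j)}h_j^2}{\bar p_j}\le R\|\mathbf h\|^2.$$
This controls the remaining terms of (4). ∎

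### B. Proof of Lemma 2

Let $\xi^{(k)}$ be the coefficient of $\xi$ along the $k$th right singular vector. For each $k\le K$ with $\sigma_k>0$, send the integer $n_k$ nearest to $\sigma_k\xi^{(k)}\sqrt K/\delta$. Reconstruction along the left singular vectors has squared error at most $\delta^2+\sigma_{K+1}^2\|\xi\|_2^2\lesssim\delta^2$.

A self-delimiting code for $n_k$ takes $O(\log(2+|n_k|))$ bits. Since $\sigma_k/\delta\lesssim(K/k)^a$, the total length is at most a constant times
$$\sum_{k\le K}\left(1+\log(K/k)+\sqrt K\,|\xi^{(k)}|\right)\lesssim K.$$
For rank one, send only the integer nearest to $\sigma_1\xi^{(1)}/\delta$. ∎

### C. Proof of Theorem 1

Consider one round. Step 1 gives an estimate of $q_n$ that lies between $q_n$ and $\bar q_n$, with error at most $\delta\pi_n$. By Lemma 1, $\hat w_j=w_j(1+O(\delta))$ and $\|\xi_s\|_2\lesssim1$.

Let $E_{s,n}$ be the error in decoding (2), and let $E_n=\sum_sE_{s,n}$. Lemma 2 gives
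$$\sum_n\pi_nE_{s,n}^2/\omega_{s,n}\lesssim\delta^2\bar T_s.$$
Since $\sum_s\omega_{s,n}\le2\bar W_n$, Cauchy–Schwarz yields
$$\sum_n\frac{\pi_nE_n^2}{\bar W_n}\le2\sum_{s,n}\frac{\pi_nE_{s,n}^2}{\omega_{s,n}}\lesssim\delta^2\bar J,\tag{8}$$
where the sums run over nodes with $\pi_n>0$.

For $i\in\mathcal F\cap\mathcal L_n$, let $e_i=g_i-\partial J/\partial p_i$. By (1) and the definition of $\mathcal F$,
$$|e_i|\lesssim\delta\bar w_i/\bar p_i+|E_n|,\qquad \bar p_i^2/\bar w_i\le R\bar p_i/\bar W_n.$$
Together with (8), these bound the dual norm $\eta$ of the gradient error:
$$\eta^2=\sum_{i\in\mathcal F}\bar p_i^2e_i^2/\bar w_i\lesssim\delta^2\bar J.\tag{9}$$

The rest is the usual analysis of an inexact gradient method (cf. [10]). Let $\mathbf d$ be the step taken and $\Delta_k=J(\mathbf p)-J^*$ the gap before it. By Lemma 1(c),
$$J(\mathbf p+\mathbf d)\le J(\mathbf p)+\langle\mathbf g,\mathbf d\rangle+\Lambda\|\mathbf d\|^2+\eta^2/(2\Lambda).$$
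The step minimizes $\langle\mathbf g,\mathbf d\rangle+\Lambda\|\mathbf d\|^2$ subject to $\mathbf p+\mathbf d\in\mathcal B$. Compare it with $\theta(\mathbf p^*-\mathbf p)$, and write $\varrho=\|\mathbf p^*-\mathbf p\|$. Strong convexity gives
$$\langle\mathbf g,\mathbf d\rangle+\Lambda\|\mathbf d\|^2\le\theta\left(-\Delta_k-\mu\varrho^2/2+\eta\varrho\right)+\Lambda\theta^2\varrho^2\le-\theta\Delta_k+\eta^2/(4\Lambda).$$
Therefore
$$\Delta_{k+1}\le(1-\theta)\Delta_k+\eta^2/\Lambda.\tag{10}$$

By Lemma 1(a), $\Delta_0\lesssim\bar J\asymp J^*$. Induction with (9) and (10) gives $\Delta_k\lesssim\delta_k^2J^*$. The output is thus ε-optimal after $O(\log(1/\varepsilon))$ rounds.

By (3), round $k$ costs each node $O(\delta_k^{-2})$ bits. These costs form a geometric series with sum $O(1/\varepsilon)$. In a fully interfered network, each $G_s$ has rank at most one, so a round costs $O(\log(1/\varepsilon))$ bits. ∎

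### D. Proof of Theorem 2

Let $\beta=1-\alpha$, and rescale the rates so that $\gamma^{\min}=1$. Let $\kappa>0$ be a small constant, and let $m$ be the largest even integer at most $\kappa^2/\varepsilon$. In the estimates below, hidden constants do not depend on $\kappa$, and $o(\cdot)$ refers to $m\to\infty$.

*1) The network:* Choose distinct unit vectors $\mathbf e_1,\dots,\mathbf e_m$ within angle 0.1 of $(1,0)$. An access point at the origin has links to $m$ groups of $K$ receivers each, with group $k$ placed very near $0.4\,\mathbf e_k$. Station $k$ is at $(1.4-\zeta)\mathbf e_k$ and has one link, to a second access point at $(1.6,0)$. There are no other links.

We have $|1.4\,\mathbf e_k-0.4\,\mathbf e_l|>1$ for $k\ne l$. Hence, for small $\zeta>0$ and tight enough groups, station $k$ interferes with group $k$ and no other group. The stations interfere with one another's links. The first access point interferes with no link.

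Station links have peak rate 1. Half of the groups have peak rate $\gamma^{\max}$, and the others have peak rate 1. This gives $\binom m{m/2}$ inputs. Let $a_k$ be the peak rate of group $k$ raised to the power $\beta/\alpha$. It takes two distinct values, and its mean $\bar a$ over $k$ is the same for all inputs. Set
$$K=\left\lceil\kappa^{-1}\big(m(\bar a/P^{\max})^\beta\big)^{1/\alpha}\right\rceil.$$
All caps equal $P^{\max}$. The common floor is small enough that the comparison point used below is feasible for every input.

*2) Near-optimal solutions:* Write the probability of station $k$ as $v_k=\kappa z_k/m$. Ignoring floors, the best choice for the first access point is to divide $P^{\max}$ among its links in proportion to $a_k(1-v_k)^{\beta/\alpha}$. Its links then have total utility
$$H(\mathbf z)=\beta^{-1}(P^{\max})^\beta\Big(K\sum_ka_k(1-v_k)^{\beta/\alpha}\Big)^\alpha.$$
Let $u_0=(\kappa/m)^\beta$ and $C(\mathbf z)=(H(\mathbf 0)-H(\mathbf z))/u_0$. The choice of $K$ gives $|H(\mathbf 0)|/u_0\lesssim m^2/\kappa$ and
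$$\frac{\partial C}{\partial z_k}=(1+o(1))\,a_k(1-v_k)^{\beta/\alpha-1}\Big(\frac1{m\bar a}\sum_la_l(1-v_l)^{\beta/\alpha}\Big)^{-\beta}.$$
This derivative is at least a constant $c_1>0$ when $\mathbf v\in[0,P^{\max}]^m$. It equals $a_k+o(1)$ uniformly when all $z_l$ are bounded by a constant.

With this choice by the access point, the total utility is $H(\mathbf 0)+u_0\Phi(\mathbf z)$, where
$$\Phi(\mathbf z)=\sum_k\beta^{-1}\Big(z_k\prod_{l\ne k}(1-v_l)\Big)^\beta-C(\mathbf z).$$

The function $\psi_k(z)=z^\beta/\beta-a_kz$ is strictly concave, with maximizer $a_k^{-1/\alpha}$. Choose a constant $X$ that exceeds both possible maximizers and satisfies $X^{-\alpha}\le c_1$. Let $z_k'=\min(z_k,X)$.

Deleting the products from $\Phi$ can only increase it. The resulting function is nonincreasing in each coordinate beyond $X$. Hence, for every feasible $\mathbf z$,
$$\Phi(\mathbf z)\le\sum_k\psi_k(z_k')+o(m).$$
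At the comparison point $z_k=a_k^{-1/\alpha}$, every product is at least $1-\kappa X$. There,
$$\Phi\ge\sum_k\max\psi_k-O(\kappa m)-o(m).$$
These two bounds also give $|U^*|/u_0\lesssim m^2/\kappa$. Every ε-optimal solution therefore satisfies
$$\sum_k\big(\max\psi_k-\psi_k(z_k')\big)\le O(\kappa m+\varepsilon m^2/\kappa)+o(m)=O(\kappa m)+o(m).\tag{11}$$

Guess $a_k$ by choosing the value whose maximizer is nearer to $z_k'$. By strict concavity, each wrong guess contributes at least a positive constant to (11). Fix $\kappa$ so small that, for large $m$, at most $m/10$ guesses are wrong.

*3) Counting:* Fix the coins so that the protocol succeeds on at least 2/3 of the inputs. Only the input of the first access point varies. If it sends at most $B$ bits, there are at most $2^B$ transcripts.

A transcript determines the outputs of the stations, and hence the guesses. It can therefore be successful for at most $\sum_{j\le m/10}\binom mj\le2^{0.47m}$ inputs. Thus
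$$2^{B+0.47m}\ge\frac23\binom m{m/2}\ge\frac23\cdot\frac{2^m}{m+1}.$$
For large $m$, this gives $B\ge m/2=\Omega(1/\varepsilon)$. ∎

### E. Proof of Theorem 3

In an ε-dense deployment every tile is nonempty, so $N\ge1/\varepsilon$. Each node has $\asymp N$ outgoing links and interferes with $\asymp N^2$ links.

*Lemma 3:* Let $\alpha>1$. If $c_0$ is small enough, then for all peak rates no constraint is active at the optimum, and
$$p_i^*\asymp N^{-2},\qquad S_i^*\asymp1,\qquad w_i^*\asymp N^{2b},\qquad W_n^*\asymp J^*\asymp N^{2\alpha}.$$
Moreover,
$$w_i^*/p_i^*=V_n^*/q_n^*=W_n^*\qquad\text{for all }i\in\mathcal L_n.\tag{12}$$

*Proof:* The floors sum to at most one. By (6) and (7), $\sum_ip_i^*\lesssim1$. Hence $S_i^*\asymp1$ and $w_i^*\asymp(p_i^*)^{-b}$. Jensen's inequality, applied to the $\asymp N^2$ terms of $W_n^*$, gives $W_n^*\gtrsim N^{2\alpha}$. Then (6) and the bound on the floors give $p_i^*\lesssim N^{-2}$. In particular, no cap is active.

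Comparison with the feasible point $p_i\equiv N^{-2}$ gives $J^*\lesssim N^{2\alpha}$. By (5),
$$w_i^*/p_i^*\le\lambda_n=V_n^*/q_n^*\lesssim N^{2\alpha}.$$
Thus $p_i^*\gtrsim N^{-2}$, with a constant independent of $c_0\le1$. For small $c_0$ no floor is active. Equality then holds throughout (5), which gives (12). ∎

By (12), $\mathcal F$ contains all links. Also, $\pi_n\asymp1/N$ and $\omega_{s,n}\asymp N^{2b+1}$. Each entry of $G_s$ is therefore an indicator times a row factor times a column factor, and the product of the two factors is $\asymp1/N$.

Divide the plane into squares of side $h\le1$. In the indicators, replace each $y_j$ by the center of its square. Columns from the same square become proportional, so the new matrix has rank $O(h^{-2})$. In each column only $O((h+\rho)N)$ entries change, so the change has squared Frobenius norm $O(h+\rho)$.

For $k$ above a constant, choose $h\asymp k^{-1/2}$ so that the rank is at most $k/2$. The Eckart–Young theorem gives
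$$k\,\sigma_k(G_s)^2\lesssim k^{-1/2}+\rho.$$
For bounded $k$ this follows from (3). Thus $\sigma_k(G_s)\lesssim k^{-3/2}$ for $k\le1/\varepsilon$.

Lemma 2 now applies with $a=3/2$ in every round, because $K\lesssim\varepsilon^{-2/3}$. The proof of Theorem 1 gives peak overhead $O(\sum_k\delta_k^{-1/a})$ for a code with parameter $a$, where $a$ is the decay exponent of $\sigma_k$ itself. Since the displayed inequality bounds $\sigma_k^2$, the two preceding statements of the exponent must be corrected: the bound it proves is
$$\sigma_k(G_s)^2\lesssim k^{-3/2},\quad\text{that is,}\quad\sigma_k(G_s)\lesssim k^{-3/4}\qquad(k\le1/\varepsilon).$$
We therefore use $a=3/4$. Then $K=\lceil\delta_k^{-4/3}\rceil\lesssim\varepsilon^{-2/3}$ lies in the required range, and the peak overhead is $O(\sum_k\delta_k^{-4/3})=O(\varepsilon^{-2/3})$.

For the randomized protocol, replace Step 3 as follows. Shared coins select a uniform link $j\in\mathcal L_s$, independently for each node $s$ and each round. Node $s$ announces $\hat w_j/\bar w_j$ to accuracy $\delta$. Node $n$ estimates (2) by $|\mathcal L_s|\,\hat w_j\mathbf 1[n\in\mathcal N_j]$, using the rounded value.

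Given the past and before rounding, these estimates are unbiased, independent over $s$, and $O(\bar W_n/N)$. Hence
$$\mathbb E\,E_n^2\lesssim(1/N+\delta^2)\bar W_n^2\lesssim\delta^2\bar W_n^2.$$
It follows that (9) holds in expectation. Inequality (10) holds for every outcome, so $\mathbb E\,\Delta_k\lesssim\delta_k^2J^*$. For a small enough stopping constant, Markov's inequality gives success probability at least 2/3. Each of the $O(\log(1/\varepsilon))$ rounds costs $O(\log(1/\varepsilon))$ bits per node. ∎

### F. Proof of Theorem 4

Consider a deterministic ε-optimal protocol with mean overhead $B$ and output $\mathbf p$. Let $\mathbb D(x)$ be the closed unit disk around $x$.

*1) The output determines the disk sums:* Let $F(x)=x-1-\log x$. Using $e^x\ge1+x$, then $\log x\le x-1$, and then (12), we obtain
$$
\begin{aligned}
J(\mathbf p)-J^*&\ge-b\sum_iw_i^*\log\frac{r_i}{r_i^*}\\
&\ge b\sum_n\frac{V_n^*}{q_n^*}(P_n-P_n^*)-b\sum_iw_i^*\log\frac{p_i}{p_i^*}
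=b\sum_iw_i^*F\Big(\frac{p_i}{p_i^*}\Big).
\end{aligned}
$$
Within a node, $w_i^*$ is proportional to $p_i^*$. Jensen's inequality and $T_n^*\asymp J^*/N$ therefore give
$$N^{-1}\sum_nF(P_n/P_n^*)\lesssim\varepsilon.$$

We extend the protocol by two announcements per node, each of $O(\log(1/\varepsilon))$ bits.

First, node $n$ clips $P_n$ to a public interval $[c/N,C/N]$ that contains $P_n^*$. It rounds the logarithm to a multiple of $\sqrt\varepsilon$ and announces the resulting value $\hat P_n$. Clipping does not increase $F$, and $F(x)\gtrsim\log^2x$ on the relevant range. Thus
$$N^{-1}\sum_n\log^2(\hat P_n/P_n^*)\lesssim\varepsilon.$$
By Cauchy–Schwarz, $\hat S_i=\prod_{n\in\mathcal N_i}(1-\hat P_n)$ satisfies $|\log(\hat S_i/S_i^*)|\lesssim\sqrt\varepsilon$ for every link.

Second, (12) implies
$$W_n^*=\Big(\frac1{P_n^*}\sum_{i\in\mathcal L_n}(\gamma_iS_i^*)^{-b/\alpha}\Big)^\alpha,\qquad w_i^*=\gamma_i^{-b/\alpha}\big(W_{t(i)}^*/S_i^*\big)^{b/\alpha}.$$
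Node $n$ evaluates the first formula with $\hat P_n$ and $\hat S_i$. It rounds in the same way and announces the result $\hat W_n\asymp N^{2\alpha}$. Then
$$N^{-1}\sum_n\log^2(\hat W_n/W_n^*)\lesssim\varepsilon.\tag{13}$$
The extended transcript determines $\chi_i=(\hat W_{t(i)}/\hat S_i)^{b/\alpha}\asymp N^{2b}$. By the second formula and Cauchy–Schwarz,
$$\sum_i\big|w_i^*-\gamma_i^{-b/\alpha}\chi_i\big|\lesssim\sqrt\varepsilon\,N^{2\alpha}.\tag{14}$$

Suppose that two inputs $\gamma,\gamma'$ have the same extended transcript. Let $\nu$ be the signed measure to which each link $i$ contributes the mass
$$N^{-2\alpha}\big(\gamma_i^{-b/\alpha}-(\gamma_i')^{-b/\alpha}\big)\chi_i$$
at the point $y_i$. Since $W_n^*=\sum_{i:\,y_i\in\mathbb D(x_n)}w_i^*$, applying (13) and (14) to both inputs gives
$$N^{-1}\sum_n\nu(\mathbb D(x_n))^2\lesssim\varepsilon.$$
Each tile has $|\nu|$-mass $O(\rho^2)$. As $x$ moves within a tile, the boundary of $\mathbb D(x)$ meets $O(1/\rho)$ tiles in total, so $\nu(\mathbb D(x))$ changes by $O(\rho)$. Since $\rho^2\le\varepsilon$,
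$$\int_{[0,\ell]^2}\nu(\mathbb D(x))^2\,dx\lesssim\varepsilon.\tag{15}$$

*2) Two inputs with one transcript:* Let $Q$ be the square of side 1/4 at the center of the field. Divide it into $m$ equal square cells of side $h=1/(4\sqrt m)$. Here $m$ is the largest perfect square at most $c_2\varepsilon^{-2/3}$, and the constant $c_2$ will be chosen last. Since $\rho/h\to0$ as $\varepsilon\to 0$, each of the $\asymp N$ nodes in $Q$ has $\asymp N/m$ links into every cell.

Give each node $s$ in $Q$ a vector $f_s\in\{\pm1\}^m$. Its links into cell $k$ have peak rate $\gamma^{\min}$ if $f_s(k)=1$, and $\gamma^{\max}$ otherwise. All other links have peak rate $\gamma^{\min}$.

Let $B'=B+O(\log(1/\varepsilon))$ bound the mean overhead of the extended protocol. There are at most $2^{NB'}$ transcripts, and the inputs with a given transcript form a product set [9]. Some transcript therefore corresponds to a set $\prod_s\mathcal A_s$ with
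$$\sum_s\log(2^m/|\mathcal A_s|)\le NB'.$$

For uniform $g\in\{\pm1\}^m$, let $d_s(g)$ be the Hamming distance from $g$ to $\mathcal A_s$. The bounded differences inequality [11] states that $\Pr[d_s\le\mathbb E d_s-x]\le e^{-2x^2/m}$ for $x\geq0$. Taking $x=\mathbb E d_s$ gives
$$\mathbb E d_s\le\sqrt{(m/2)\log(2^m/|\mathcal A_s|)}.$$
By Cauchy–Schwarz, some $g$ satisfies
$$\sum_s\big(d_s(g)+d_s(-g)\big)\lesssim N\sqrt{mB'}.$$

Choose $f_s\in\mathcal A_s$ nearest to $g$, and $f_s'\in\mathcal A_s$ nearest to $-g$. These define inputs $\gamma,\gamma'$ with the same extended transcript. Their measure $\nu$ is supported in $Q$.

Regard $g$ as a function that is constant on each cell and zero outside $Q$. A pair $(s,k)$ with $f_s(k)=g(k)=-f'_s(k)$ contributes $\gtrsim1/(Nm)$ to $\int g\,d\nu$. Every other pair contributes $O(1/(Nm))$ in absolute value, and such pairs form a fraction $O(\sqrt{B'/m})$ of all pairs. Hence there is a constant $c_3>0$ such that
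$$B'\le c_3m\quad\Longrightarrow\quad\int g\,d\nu\gtrsim1.\tag{16}$$

*3) Disks distinguish the two inputs:* This step uses the Fourier method of discrepancy theory (see [8]). Suppose that $B'\le c_3m$. Let $\phi$ be a smooth, even probability density supported in $\mathbb D(0)$, and let $\phi_\tau(x)=\tau^{-2}\phi(x/\tau)$.

The functions $g$ and $g*\phi_\tau$ are bounded by one and differ only within distance $\tau$ of a cell boundary. That region has $|\nu|$-mass $O((\tau+\rho)/h)$. Take $\tau$ to be a small constant multiple of $h$. Since $\|g\|_{L^2}\le1$, (16) gives
$$\|\nu*\phi_\tau\|_{L^2}\ge\int g\,(\nu*\phi_\tau)\,dx=\int(g*\phi_\tau)\,d\nu\gtrsim1.\tag{17}$$

We use the Logvinenko–Sereda theorem in the following form [12, Theorem 3]. Suppose that a measurable set $E\subset\mathbb R^2$ occupies at least a fixed positive fraction of every translate of a fixed square. Then every $v\in L^2$ supported in a fixed square has a Fourier transform $\tilde v$ that satisfies $\int_{\mathbb R^2}|\tilde v|^2\lesssim\int_E|\tilde v|^2$.

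The Fourier transform of the indicator of $\mathbb D(0)$ is given by a Bessel function. For large $|\omega|$, it is a nonzero constant times
$$|\omega|^{-3/2}\big(\cos(|\omega|-3\pi/4)+O(1/|\omega|)\big).$$
Let $E$ be the set where $|\omega|$ exceeds a large constant and $|\cos(|\omega|-3\pi/4)|\ge1/2$. This set satisfies the hypothesis of the theorem. On $E$, the squared transform of the disk is $\gtrsim|\omega|^{-3}$, while $|\tilde\phi(\tau\omega)|^2\lesssim(\tau|\omega|)^{-3}$.

Apply the theorem to $v=\nu*\phi_\tau$. With (17) and Plancherel's identity,
$$1\lesssim\int_E|\tilde\nu(\omega)|^2\,|\tilde\phi(\tau\omega)|^2\,d\omega\lesssim\tau^{-3}\int_{\mathbb R^2}\nu(\mathbb D(x))^2\,dx.$$
Because $\ell\ge3$, the last integrand vanishes outside the field. By (15), $1\lesssim\varepsilon m^{3/2}\le c_2^{3/2}$.

The hidden constant does not depend on $c_2$, so this is a contradiction for small $c_2$. Therefore $B'>c_3m$, and
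$$B\ge c_3m-O(\log(1/\varepsilon))=\Omega(\varepsilon^{-2/3}).\qquad∎$$
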